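# How to Get Perfectly Random Tilings and Planar Bipartite Matchings in Linear Time per Sample, After Preprocessing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Domino and lozenge tilings of plane regions are perfect matchings of planar bipartite graphs. The fastest general method for sampling such matchings exactly spends $O(n^{\omega/2})$ arithmetic operations on every sample, where $\omega>2$ is an exponent for matrix multiplication. We show that this price need be paid only once. Take any planar bipartite graph with $n$ vertices, positive edge weights and a perfect matching. After $O(n^{\omega/2})$ expected operations of preprocessing, independent and exactly distributed matchings can be generated in $O(n)$ expected operations each, which is optimal. The same bounds hold for the zero-field ferromagnetic Ising model on any planar graph. The constants do not depend on the weights, the shape of the region, or the temperature. The algorithm turns a matching into a spanning tree of a planar Markov chain, and builds the tree from coarse scales to fine ones by cycle-popping and leaf-stripping.

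## 1. Introduction

Random tilings are studied largely by experiment, and an experiment needs many independent samples from one distribution. The general problem is as follows. We are given a planar bipartite graph with positive edge weights, and want a *random matching*: a perfect matching chosen with probability proportional to the product of its edge weights. Domino and lozenge tilings of arbitrary regions, with or without holes, are special cases.

Propp and Wilson devised coupling from the past in order to generate such tilings [24]. In [25] they developed cycle-popping, which generates spanning trees of a Markov chain and hence tilings of certain special regions. At the end of that paper they asked whether there are economies of scale when many samples are wanted.

We take up this question for tilings, with the weights given explicitly. Fix $\omega\in(2,3]$ such that $m\times m$ matrices can be multiplied in $O(m^\omega)$ operations; one may take $\omega=2.372$. We show that $k$ independent random matchings of any weighted planar bipartite graph on $n$ vertices can be generated in
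$$O(n^{\omega/2}+kn)$$
expected operations. The previous general bound was $O(kn^{\omega/2})$. Once $k\ge n^{\omega/2-1}$, the total cost is within a constant factor of the cost of writing down the output. The same bound holds for zero-field planar Ising ferromagnets, including critical ones. We do not speed up the first sample.

As is usual for determinant algorithms, we count arithmetic operations, comparisons and random draws at unit cost. For rational weights of polynomial bit length, section 7 shows that each sample also takes only $O(n)$ expected operations on ordinary machine words.

Section 2 reduces matchings to spanning trees of a planar Markov chain. Section 3 shows how to refine a random tree of a coarsened chain into a random tree of the original chain, and section 4 bounds the cost of doing so. Section 5 assembles the algorithm, and section 6 treats the Ising model.

### 1.1. A Simple Way to Refine a Random Tree

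The main step is easiest to see in a special case. Let $F$ be a set of states of a Markov chain with no transitions among them. Suppose we have a random spanning tree of the chain observed only outside $F$.

For each tree edge $i\to j$, decide with the correct conditional probabilities whether the chain went directly or through some $v\in F$. Also attach each $v\in F$ to the tree by a fresh step of the chain. A state $v$ may now have several candidate exits: its own, and one for each edge that passes through it.

Strip leaves off the tree one at a time, as specified in section 3, and let $v$ keep the candidate that is stripped *last*. Each edge through $v$ is then cut short at $v$. The result is an exactly random spanning tree of the original chain.

### 1.2. History of Random Tiling Generation

Exact samplers for tilings are of four kinds. Coupling from the past [24] runs in polynomial time on simply connected lattice regions when used with the chains of Luby, Randall and Sinclair [21]. Domino shuffling [23] handles weighted Aztec diamonds and graphs that can be embedded in them.

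Determinant algorithms handle all planar graphs. Wilson [27] obtained $O(n^{3/2})$ operations per sample by nested dissection, and Mucha and Sankowski [22] obtained $O(n^{\omega/2})$. These algorithms update their matrices according to the edges chosen so far, so the linear algebra is repeated for every sample. Curticapean and Wang [6] recently showed that, in algebraic models, the exponent cannot be improved for weighted *counting* without improving matrix multiplication.

The fourth method uses spanning trees. Kenyon, Propp and Wilson [14] combined cycle-popping with a generalization of Temperley's bijection, which applies to a special class of graphs. On certain square-octagon regions this takes linear time. Kenyon and Sheffield [15] then showed that matchings of general planar bipartite graphs, with generic weights, correspond to spanning trees of a Markov chain. They noted that cycle-popping can be applied to this chain. The running time is then a hitting time, which depends on the graph and its weights. Their correspondence is our starting point.

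| Algorithm | Graphs | Preprocessing | Each sample |
|---|---|---|---|
| shuffling [23] | Aztec diamonds | $O(n^{3/2})$ | $O(n^{3/2})$ |
| Wilson [27] | planar | | $O(n^{3/2})$ |
| Mucha, Sankowski [22] | planar | | $O(n^{\omega/2})$ |
| Kenyon, Propp, Wilson [14] | Temperleyan | | hitting time |
| Kenyon, Sheffield [15] | planar bipartite | linear algebra | hitting time |
| this paper | planar bipartite | $O(n^{\omega/2})$ | $O(n)$ |

Table 1: Exact samplers for perfect matchings.

### 1.3. History of the Tools

For undirected graphs, Anari, Liu and Vuong [2] generate approximately random spanning trees in $O(n\log^2 n)$ time each after preprocessing. Gao [11] gives a nearly linear approximate sampler for Eulerian digraphs. The chains that arise from tilings are in general neither undirected nor Eulerian.

Durfee, Peebles, Peng and Rao [9] recover an undirected random tree from a tree of a Schur complement. Our leaf-stripping lemma is a form of the Prüfer-type bijection by which Bidkhori and Kishore [4] proved a formula of Knuth [16]. Eliminating diagonally dominant sets is a standard device in Laplacian solvers [17]. We combine these ideas into an exact procedure that restores a constant fraction of the states of a directed chain in linear time. For planar chains we implement it with tables of nearly linear size.

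## 2. Random Matchings via Random Trees

A *chain* will be a Markov chain $P$ on a finite set $V$ together with an absorbing *root* $r\notin V$ that is reachable from every state. A *tree* is a map $T:V\to V\cup\{r\}$ with no cycles. A *random tree* is one chosen with probability proportional to $\prod_v P(v,T(v))$. Deleting self-loops and renormalizing the rows does not change this distribution, so we assume $P(v,v)=0$. The chain is *planar* if its transitions within $V$ form a planar graph.

**Theorem 1** *Let $G$ be a simple planar bipartite graph with $n$ vertices, positive edge weights, and at least one perfect matching. In $O(n^{\omega/2})$ expected operations one can build tables of expected size $O(n\log^2 n)$, from which random matchings can be generated in $O(n)$ expected operations each. Whatever tables are built, the outputs are independent and exactly distributed.*

**Theorem 2** *The same conclusions hold for random trees of a planar chain with $n$ states.*

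The expectations are over all random choices, including those made in building the tables. In this section we deduce Theorem 1 from Theorem 2. We use a real-valued form of the Kenyon–Sheffield correspondence [15], for which there is a short direct proof.

First we simplify $G$. Find a perfect matching, which takes $O(n\log^3n)$ time [5]. Using the strong components of its alternating digraph, delete the edges that lie in no perfect matching. The remaining components can be sampled independently, and those that are single edges are trivial. So assume that $G$ is connected, has at least four vertices, and has every edge in some perfect matching. Then $G$ is 2-connected, and $G-b-w$ has a perfect matching for every black $b$ and white $w$ [20, §4.1].

If a black vertex has degree more than 3, replace it by a black–white–black path with unit weights. Give two consecutive old edges to one end and the rest to the other. This preserves the weighted set of matchings and the assumptions above. Repeating it, we arrive at $B=O(n)$ black vertices, all of degree 2 or 3.

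We use Kasteleyn's theorem (see [13]). One can choose signs for the edges, in linear time, whose product is $(-1)^{k+1}$ around every face of length $2k$. The same then holds around every cycle of length $2k$ that alternates with respect to a perfect matching. The signed, weighted, black-by-white adjacency matrix $K$ is invertible.

Fix a black vertex $b_0$, solve $Kg=1_{b_0}$, and put
$$\varphi(bw)=K(b,w)\,g(w).$$
The values of $\varphi$ sum to zero at every black vertex except $b_0$. Assume for now that $g$ vanishes nowhere. A *corner* is the angle between two consecutive edges at a black vertex. Call it *flat* if $\varphi$ has the same sign on both edges.

**Lemma 3** *Every face has exactly one flat corner, and all corners at $b_0$ are flat.*

Proof: Around a face of length $2k$ each factor $g(w)$ occurs twice, so the signs of $\varphi$ have product $(-1)^{k+1}$. Grouping the edges into the $k$ corners of the face shows that an odd number of these corners are flat.

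If $t$ black vertices have degree 3, there are $2B+t$ edges, and so $t+2$ faces. A black vertex $b\ne b_0$ has exactly $\deg b-2$ flat corners, and $b_0$ has at most $\deg b_0$. The total is at most $t+2$, so equality holds throughout. $\square$

Thus the faces not touching $b_0$ correspond one-to-one to the black vertices $b\neq b_0$ of degree 3. These faces will be the states of a chain. The faces touching $b_0$ are merged to form the root.

Let $\ell(b)$ be the largest value of $|\varphi|$ at $b$. If a state has its flat corner at $b$, between edges $e_1$ and $e_2$, then $|\varphi(e_1)|+|\varphi(e_2)|=\ell(b)$. From this state the chain crosses $e_1$ with probability $|\varphi(e_2)|/\ell(b)$, and crosses $e_2$ with probability $|\varphi(e_1)|/\ell(b)$. This chain is planar. If both crossings lead to the same place, we treat them as one transition, and choose between them proportionally after the tree has been drawn.

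A *selection* chooses one crossing for each state. Let $H$ be $G-b_0$ with the crossed edges deleted. Every black vertex of $H$ has degree 2. The faces of the connected graph $G-b_0$ are the states and the root. By planar duality, $H$ is a spanning tree of $G-b_0$ exactly when the selection is a tree of the chain.

```
RandomMatching():
  draw a random tree of the chain on faces, and form H
  draw an edge b0w0 at b0, with probability proportional to |φ|
  root H at w0
  match b0 to w0, and every other black vertex to its child in H
```
Figure 1: From a random tree to a random matching.

**Lemma 4** *If $g$ vanishes nowhere, then the root is reachable from every state, and* `RandomMatching()` *returns a random matching.*

Proof: Fix a perfect matching $M$, and write $M(b)$ for its edge at $b$. Call a selection *compatible* if it crosses no edge of $M$.

We claim that every compatible selection is a tree. Since $H$ has $2B-1$ vertices and $2B-2$ edges, it is enough to show that $H$ has no cycle. A cycle of length $2k$ in $H$ contains both $H$-edges at each of its black vertices. It therefore alternates with respect to $M$, and the signs of $\varphi$ on it have product $(-1)^{k+1}$. But the two $H$-edges at a black vertex have opposite signs, so the product is $(-1)^k$. This contradiction proves the claim. Compatible selections exist, so the root is reachable.

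A tree with one vertex removed has at most one perfect matching. Hence the output is $M$ exactly when the selection is compatible and the edge drawn at $b_0$ is $M(b_0)$. The compatible selections have total weight
$$\prod_{b\ne b_0}\frac{|\varphi(M(b))|}{\ell(b)}.$$
Indeed, if $M(b)$ borders a flat corner at $b$, the other edge of that corner must be crossed. Otherwise there is no constraint at $b$, and $|\varphi(M(b))|=\ell(b)$.

So the probability of $M$ is proportional to $\prod_{e\in M}|\varphi(e)|$. This is the weight of $M$ times the constant $\prod_w|g(w)|$. $\square$

Proof of Theorem 1: Multiply each edge weight by an independent factor $1+j/(2B^3)$, with $j$ uniform in $\{1,\dots,2B^2\}$. By Cramer's rule, the numerator of $g(w)$ is a polynomial of degree $B-1$ in these factors. It is not identically zero, because $G-b_0-w$ has a perfect matching. By the Schwartz–Zippel lemma and a union bound, $g$ vanishes nowhere with probability at least $1/2$. We repeat until this happens.

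To find $g$, solve $K^{\mathsf T}Kg=K^{\mathsf T}1_{b_0}$. The matrix $K^{\mathsf T}K$ is positive definite, and its graph is planar because black degrees are at most 3. Such a system can be solved in $O(n^{\omega/2})$ operations [18] [1]. Now build the tables of Theorem 2 for the chain on faces.

To sample, call `RandomMatching()` and accept its output with probability equal to the product of the reciprocals of the factors on its edges. This restores the original weights exactly. The acceptance probability is at least $(1+1/B)^{-B}>1/e$. $\square$

## 3. Lifting a Random Tree

Planarity is not used in this section or the next. For $W\subseteq V$, let $P^W$ be the chain observed on $W$. That is, $P^W(u,v)$ is the probability that $v$ is the first state of $(W\cup\{r\})\setminus\{u\}$ visited from $u$. Split $V$ into two sets $S$ and $F$. We will turn a random tree of $P^S$ into a random tree of $P$.

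We begin with the leaf-stripping step. Let $N$ be a finite ordered set of *nodes*, each having a *type*. Each type $y$ has a finite set of *arcs*, with a probability distribution $\mu_y$ on them. Each arc has a *head* in $N\cup\{r\}$.

An *assignment* $\alpha$ gives each node an arc of its type, and its weight is the product of the probabilities of these arcs. It is *acyclic* if following heads always leads to $r$. A choice $\beta$ of one arc per type is *acyclic* if the map $y\mapsto\operatorname{type}(\operatorname{head}\beta_y)$ always leads to $r$, where $r$ is its own type.

```
Strip(α):
  count[a] ← number of nodes whose arc has head a, for each node a
  queue ← the nodes with count 0, in order
  while the queue is not empty
    remove the first node a from the queue
    append α(a) to the list L[type(a)]
    h ← head of α(a)
    if h ≠ r then
      count[h] ← count[h] − 1
      if count[h] = 0 then add h to the queue
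  return the lists L
```
Figure 2: Leaf-stripping.

**Lemma 5** (after [4]) `Strip()` *is a bijection from acyclic assignments to the families of lists in which $L[y]$ contains one arc of type $y$ per node of that type, and the last entries are acyclic. Consequently, the acyclic assignments with last entries $\beta$ have total weight $\prod_y\mu_y(\beta_y)$. Given $\beta$, the other entries are independent with the laws $\mu_y$.*

Proof: If $\alpha$ is acyclic, every node is processed, and it is processed before the head of its arc. So if the last entry of $L[y]$ has head $h\ne r$, the list for the type of $h$ is completed later than $L[y]$. Hence the last entries are acyclic.

Conversely, suppose we are given lists whose last entries are acyclic. They determine the initial counts. Run the same procedure, giving each node that leaves the queue the first unread entry in the list of its type.

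Suppose the queue empties while a nonempty set $R$ of nodes is unprocessed. There are $|R|$ unread entries, and each node of $R$ is the head of at least one of them. So all unread entries have heads in $R$. These include the last entry of every type represented in $R$, which contradicts acyclicity.

Thus every node receives an arc before its head does, and the assignment is acyclic. The two procedures maintain the same counts and queues, so they are mutually inverse. They preserve the multiset of arcs, and entries other than the last are unconstrained. This gives the remaining statements. $\square$

Next we interpolate between $P$ and $P^S$. For $1\le d\le\infty$, a *$d$-configuration* consists of:

- for each $i\in S$, a walk $\gamma_i$ from $i$, stopped at the first positive time it is in $S\cup\{r\}$, or at time $d$ if that is earlier;
- for each $v\in F$, a single step from $v$.

Its weight is the product of the probabilities of all its steps. The *pointer* of a state is the endpoint of its walk or step. Let $\nu_d$ be the distribution proportional to weight on the configurations whose pointers have no cycle. Then $\nu_1$ is the law of a random tree of $P$.

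The other extreme is easy to sample. When $d=\infty$, pointers from $S$ stay in $S\cup\{r\}$, so acyclicity is a separate condition on $S$ and on $F$. The pointers on $S$ form a random tree of $P^S$. Given these pointers, the walks are independent *bridges*, meaning walks conditioned on their endpoints. The pointers on $F$ independently form a random tree with all of $S\cup\{r\}$ as its root. Cycle-popping generates such a tree [25, Theorem 13].

To draw bridges, let $M(x,j)$ be the probability that the chain started at $x$ is at $j$ at the first positive time it is in $S\cup\{r\}$. Then
$$M(x,j)=P(x,j)+\sum_{v\in F}P(x,v)M(v,j).\tag{1}$$
A bridge to $j$ that is currently at $x$ chooses its next state with probability proportional to the corresponding term of (1).

The procedure `Retract(d)` turns an acyclic $(d+1)$-configuration into a $d$-configuration. Let $I_d$ be the set of $i\in S$ whose walk is in $F$ at time $d$, and let $Y_d=\{\gamma_i(d):i\in I_d\}$. We set up Lemma 5 as follows.

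- The nodes are the states of $I_d$, in a fixed order of $S$, followed by those of $Y_d$ in order of first appearance.
- The type of $i\in I_d$ is $\gamma_i(d)$, and the type of $v\in Y_d$ is $v$.
- The arcs of type $v$ are the steps $v\to z$, with probabilities $P(v,z)$.
- The head of $v\to z$ is the first node or root reached by following pointers from $z$, possibly $z$ itself.

Each node is assigned its final step. `Retract(d)` calls `Strip()`, gives each $v\in Y_d$ the last entry of $L[v]$ as its step, and removes the final step of $\gamma_i$ for each $i\in I_d$. It does nothing if $I_d$ is empty.

```
Lift(T):
  for each i in S, draw a bridge γ_i from i to T(i)
  draw the pointers on F by cycle-popping, rooted at S ∪ {r}
  for d ← (length of the longest bridge) − 1 down to 1
    Retract(d)
  return the pointers
```
Figure 3: Lifting a tree from $S$ to $V$.

**Theorem 6** *If $T$ is a random tree of $P^S$, then* `Lift(T)` *is a random tree of $P$. More generally, once all retractions with index at least $d$ have been made, the configuration has law $\nu_d$.*

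Proof: We first show that `Retract(d)` carries the weights of acyclic $(d+1)$-configurations to those of acyclic $d$-configurations. Fix the walks up to time $d$, and the steps from $F\setminus Y_d$. If the pointers of the non-nodes contain a cycle, there are no acyclic configurations of either kind.

Otherwise, the fixed data determine the nodes, their order, their types, and the heads of all arcs. Completing the data to an acyclic $(d+1)$-configuration means choosing an acyclic assignment. In a $d$-configuration each $i\in I_d$ points to its type. So completing the data to an acyclic $d$-configuration means making an acyclic choice of one arc per type. Lemma 5 now gives the claim.

In particular, `Retract(d)` carries $\nu_{d+1}$ to $\nu_d$, and the $\nu_d$ with $d$ finite have the same positive normalizing constant. A configuration whose walks all reach $S\cup\{r\}$ by time $D$ has the same weight as a $D$-configuration and as an $\infty$-configuration. Retractions with index at least $D$ leave it unchanged. The total weight of all other configurations tends to zero as $D\to\infty$. So $\nu_D\to\nu_\infty$ in variation distance, and the theorem follows. $\square$

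## 4. Running Time for Lifting

Let $\lambda_i$ be the number of visits that the bridge $\gamma_i$ makes to $F$. A pass through the whole tree for each retraction would be too slow, but it can be avoided.

**Lemma 7** *All the retractions in* `Lift()` *can be carried out in $O(|V|+\sum_i\lambda_i^2)$ operations.*

Proof: Let $A_d$ consist of $r$, the states of $I_d$, and the states of $F$ that their bridges visit at times $d$ or later. These sets decrease with $d$, and their total size over $1\le d\le\max_i\lambda_i$ is $O(\sum_i\lambda_i^2)$. Let $B_d$ consist of $A_d$ and the initial pointers of its members. Retractions with index at least $d$ change only the pointers of members of $A_d$, and keep those pointers in $B_d$.

For $z\in B_d\setminus A_d$, let $\operatorname{skip}_d(z)$ be the first member of $A_d$ reached from $z$ along the initial pointers. We compute these maps before retracting. One traversal of the tree gives $\operatorname{skip}_1$. The initial pointers on $A_d$, together with $\operatorname{skip}_d$, form a tree on $B_d$, and one traversal of it gives $\operatorname{skip}_{d+1}$.

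When `Retract(d)` is called, the map $\operatorname{skip}_d$ is still valid. Hence the required heads can be found by one traversal of a tree on $B_d$, and the call takes $O(|A_d|)$ operations. $\square$

Even when the chain leaves $F$ quickly, the bridges may be long, because the tree may force them to unlikely endpoints. Choosing $F$ at random prevents this on average. The exchange argument at the end of the next proof is in the style of the sampling lemma of [12].

**Lemma 8** *Suppose $P(u,U)\le1/2$ for all $u\in U$, and let $F$ be a uniformly random subset of $U$. Then, averaging over $F$ and $\nu_\infty$,*
$$\operatorname{Exp}\Big[\sum_i\lambda_i^2\Big]\le40|V|.$$

Proof: Let $D_i$ be the number of distinct states of $F$ on $\gamma_i$. We first compare $\lambda_i$ with $D_i$. The matrix $\Gamma=(\mathrm{Id}-P_{FF})^{-1}$ has row sums at most 2. Let $f(x,v)$ be the probability that the chain from $x$ reaches $v\in F$ before stepping into $S\cup\{r\}$, with $f(v,v)=1$. For a bridge from $i$ to $j$, the expected number of pairs of times $s\le t$ at which it is at $u$ and $v$ respectively equals
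$$\Gamma(u,u)\,\Gamma(v,v)\,\frac{f(i,u)f(u,v)M(v,j)}{M(i,j)}.$$
The fraction is at most the probability that the bridge visits both $u$ and $v$. Summing over $u,v\in F$ and doubling gives $\operatorname{Exp}[\lambda_i^2]\le8\operatorname{Exp}[D_i^2]$.

For $W\subseteq V$ let $T_W$ be a random tree of $P^W$. Let $c_W(u)$ be the expected number of children of $u$ in $T_W$, and put
$$c_W(u,v)=\Pr[T_W(u)=v]+c_W(u)P^W(u,v).$$
Then
$$\sum_{u\in W}c_W(u)\le|W|,\qquad\sum_{u,v\in W}c_W(u,v)\le2|W|.\tag{2}$$

Fix $F$ and a subset $R\subseteq F$. Delete from each bridge its visits to $F\setminus R$, and collapse consecutive repetitions. The resulting walks are distributed as the walks under $\nu_\infty$ for the chain $P^{S\cup R}$, with $R$ in place of $F$. This is because the operation preserves endpoints, and the removal of self-loops at $i\in S$ only multiplies all weights by a constant.

Take $R=\{u\}$. A reduced walk visits $u$ exactly when its first step is to $u$. Retraction preserves first steps. So by Theorem 6, the expected number of bridges that visit $u$ is $c_{S\cup\{u\}}(u)$.

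Take $R=\{u,v\}$. A reduced walk visits both states, with $u$ first, exactly when it begins $i,u,v$. Each such walk contributes an entry $u\to v$ to $L[u]$ in `Retract(1)`. The last entry of that list becomes the tree edge at $u$. The number of other entries is at most the number of children of $u$, and by Lemma 5 they have law $P^{S\cup R}(u,\cdot)$ given the tree. So the expected number of such walks is at most $c_{S\cup\{u,v\}}(u,v)$. Therefore
$$\operatorname{Exp}\Big[\sum_iD_i^2\Big]\le\operatorname{Exp}\Big[\sum_{u\in F}c_{S\cup\{u\}}(u)+2\sum_{u\ne v\in F}c_{S\cup\{u,v\}}(u,v)\Big].$$

All subsets of $U$ are equally likely. We may therefore substitute $F\setminus\{u\}$ for $F$ in the first sum, and $F\setminus\{u,v\}$ for $F$ in the second. The right side becomes
$$\operatorname{Exp}\Big[\sum_{u\in U\cap S}c_S(u)+2\sum_{u\ne v\in U\cap S}c_S(u,v)\Big],$$
which is at most $5|V|$ by (2). $\square$

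## 5. The Linear-Time Algorithm

We now prove Theorem 2. The preprocessing eliminates sets $F$ one after another until no states remain. The sampler starts from the empty tree and applies `Lift()` in the reverse order. Two standard lemmas guide the elimination; compare [17] and [3].

**Lemma 9** *In any set of $m$ states one can find, in $O(m^2)$ operations, a subset $U$ with $|U|\ge m/8$ and $P(u,U)\le1/2$ for all $u\in U$.*

Proof: Place the states one at a time into four classes. Put $v$ in a class minimizing the sum of $P(u,v)+P(v,u)$ over its current members $u$. The transitions within classes then have total probability at most $m/4$. So at most $m/2$ states send more than $1/2$ into their own class. Discard them and take the largest class. $\square$

For $I\subseteq V$, let $\partial I$ be the set of states of $V\setminus I$ adjacent to $I$ in the original planar graph. Put $h=\lfloor\log_2n\rfloor$ and $s_t=\sqrt{n/2^t}$.

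**Lemma 10** *There is an absolute constant $C$ such that, in $O(n\log^2n)$ operations, one can build a binary tree of depth $h$ of subsets of $V$, called pieces, with the following properties. The top piece is $V$. The children $I',I''$ of a piece $I$ are disjoint subsets of $I$ with no edges between them. At depth $t$,*
$$|I|\le s_t^2,\qquad|\partial I|\le Cs_t,\qquad|I\setminus(I'\cup I'')|\le Cs_t.$$

Proof: In linear time, a planar graph on $N$ vertices can be split into two nonadjacent parts of size at most $2N/3$ by removing $O(\sqrt N)$ vertices [19]. Apply this recursively, listing each separator between its two parts. In the resulting order, any initial segment can be separated from the rest by removing $O(\sqrt N)$ vertices.

Do this for the graph on $I\cup\partial I$ formed by the edges meeting $I$. Here $N\le(1+C)s_t^2$. Remove at most two vertices, so that $I$ and $\partial I$ have even size, and slide a window of half the total length along the order. The first and last windows are complementary. So some window contains exactly half of $I$, and hence half of $\partial I$.

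Separate this window from the rest. In all we have removed at most $c\sqrt N$ vertices, for an absolute constant $c$. Let $I'$ and $I''$ be what remains of $I$ inside and outside the window. Each has size at most $s_{t+1}^2$, and boundary at most
$$Cs_t/2+c\sqrt{1+C}\,s_t.$$
For large $C$ this is at most $Cs_{t+1}$, and the third inequality holds as well. Each depth costs $O(n\log n)$ operations. $\square$

```
Preprocess():
  for t ← h down to 0
    repeat 44 times (for t = 0, until no state is live)
      apply Lemma 9 to the live states of each piece of depth t
      U ← the union of the sets found
      F ← a uniformly random subset of U
      S ← the other live states
      build the tables for Lift()
      P ← P^S; the states of F are no longer live
```
Figure 4: The elimination schedule. All states are live at the start. We call each value of $t$ a phase, and each repetition a round.

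Proof of Theorem 2: Exactness follows from Theorem 6 by induction over the rounds. Different samples use fresh randomness, so they are independent. It remains to specify the tables and bound the costs. Consider phase $t$, and write $s=s_t$.

*Locality.* Every eliminated state lies in a piece of depth $t$, and these pieces are pairwise nonadjacent. So for each such piece $I$, the states of $\partial I$ are live and lie in no piece of depth $t$. A transition of the current chain comes from a path through eliminated states, and the interior of this path lies in a single piece.

It follows that the live states of $I$ have transitions to and from $I\cup\partial I\cup\{r\}$ only. In particular $P(u,U)\le1/2$ for all $u\in U$, and $P_{FF}$ is block diagonal over the pieces.

*Sizes.* Suppose a round reduces the number of live states in a piece from $X$ to $X'$. Given the past, $X'\le X$ and $\operatorname{Exp}[X']\le\frac{15}{16}X$. Hence $\operatorname{Exp}[X'^4]\le\frac{15}{16}\operatorname{Exp}[X^4]$, and 44 rounds at least halve the $L^4$ norm.

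Let $X_I$ be the number of live states in $I$ at the start of its phase. We claim that $\|X_I\|_4\le4Cs$. At depth $h$ we have $|I|\le1$. For smaller depths, induction gives
$$\|X_I\|_4\le Cs+\tfrac12\big(\|X_{I'}\|_4+\|X_{I''}\|_4\big)\le(1+2\sqrt2)Cs\le4Cs.$$
Put $Y_I=X_I+|\partial I|+1$, so that $\|Y_I\|_4=O(s)$. At most $\sum_{t'<t}2^{t'}Cs_{t'}=O(n/s)$ states lie outside the pieces of depth $t$. So the expected number of live states is $O(n/s)$. By locality, the current chain has $O(n)+\sum_IY_I^2$ nonzero entries, which is $O(n)$ in expectation.

*Tables.* Put
$$q=\min\{(t+1)^2,\ \log_2(2n)\},\qquad b=\lceil s/q\rceil.$$
In each piece, compute the rows of $M$ indexed by $F\cap I$, by inverting the corresponding block of $\mathrm{Id}-P_{FF}$. This block is strictly diagonally dominant, so recursive block inversion does it in $O(Y_I^\omega)$ operations.

Divide $F\cap I$ into at most $1+qY_I/s$ groups of size at most $b$. For each group $J$, one matrix product gives all the subtotals
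$$\sum_{v\in J}P(x,v)M(v,j).$$
Adding these up as in (1) gives the rest of $M$. The next chain is $P^S(i,j)=M(i,j)/(1-M(i,i))$ for $j\ne i$.

For each pair $(x,j)$ with $M(x,j)>0$, store an alias table for $P(x,j)$ and the nonzero subtotals. Store one also for each row of $P$. An alias table is built in linear time, and draws an entry in proportion to its value in constant time [26]. Perfect hashing [10], built in expected linear time, gives constant-time access to these tables and to the entries of $P$ and $M$.

A step of a bridge is drawn by first choosing the direct step or a group, and then scanning the terms of that group. This takes $O(b)$ operations.

*Preprocessing cost.* Since $\omega+1\le4$, a round takes
$$O\Big(n+\sum_I\operatorname{Exp}\big[Y_I^\omega(1+qY_I/s)\big]\Big)=O(2^tqs^\omega)$$
expected operations. Its tables have expected size $O(2^tqs^2)=O(qn)$. In phase 0 there is one piece and its boundary is empty. The moments of its size decay geometrically, so all rounds of that phase together cost a constant times the bound for one. The total expected size is thus $O(n\log^2n)$. Since $\omega>2$, the total expected work is
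$$O\Big(n^{\omega/2}\sum_t(t+1)^2\,2^{-t(\omega/2-1)}\Big)=O(n^{\omega/2}).$$

*Sampling cost.* Consider a round with $m$ live states. Its input tree has exactly the right law, whatever choices were made in later rounds. So Lemma 8 applies, conditionally on the earlier rounds. The bridges take $O(bm)$ expected operations, and by Lemma 7 the retractions take $O(m)$. Cycle-popping on $F$ runs at most $|F|$ walks, each of expected length at most 2.

A round of phase $t$ therefore takes $O(bn/s)=O(n/q+n/s)$ expected operations, and the rounds of phase 0 again form a geometric series. The total is
$$O\Big(\sum_{t=0}^h\Big(\frac n{(t+1)^2}+\frac n{\log_2(2n)}+\sqrt{n2^t}\Big)\Big)=O(n).\qquad\square$$

## 6. The Planar Ising Model

The zero-field ferromagnetic Ising model on a graph $G=(V,E)$, with couplings $J_e>0$, gives $\sigma\in\{\pm1\}^V$ probability proportional to $\prod_{e\in D(\sigma)}x_e$. Here $x_e=e^{-2J_e}$, and $D(\sigma)$ is the set of edges whose ends disagree. We take the numbers $x_e\in(0,1)$ as the input.

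**Corollary 11** *The conclusions of Theorem 1 hold for the zero-field ferromagnetic Ising model on any simple planar graph with $n$ vertices.*

The reduction combines known correspondences between dimers and pairs of Ising models [7] [8]. We include it for completeness.

Proof: We may assume that $G$ is connected and has an edge. Each edge has four *slots*, one for each choice of an end and a side. Join them in a 4-cycle. Two slots at the same end are joined with weight $2x_e/(1+x_e^2)$, and two on the same side with weight $(1-x_e^2)/(1+x_e^2)$. The squares of these weights sum to 1.

Each angle between consecutive edges at a vertex of $G$ contains two slots, which we join with weight 1. The resulting plane graph has $O(n)$ vertices and even faces, so it is bipartite. Draw a random matching of it by Theorem 1, merging any parallel edges and resolving them afterwards.

Give an angle the sign $+1$ if its edge is matched, and $-1$ otherwise. Around each edge of $G$, the negative slots are none, all four, or two adjacent ones. The angles are the edges of the vertex–face incidence graph, whose faces correspond to the edges of $G$. So the signs can be written as $\tau(v)\tau^*(f)$, for spins $\tau$ on vertices and $\tau^*$ on faces. These spins are unique up to a global flip, which we choose at random.

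The law of $(\tau,\tau^*)$ is proportional to a product over edges. The factor is $2x_e$ if only $\tau$ disagrees at $e$, and $1-x_e^2$ if only $\tau^*$ does. It is $1+x_e^2$ if neither disagrees, and 0 if both do.

Let $A$ contain the edges where $\tau^*$ disagrees. Add each edge where neither disagrees, independently, with probability $(1-x_e^2)/(1+x_e^2)$. Let $\sigma$ give an independent fair sign to each of the $k(A)$ components of $(V,A)$.

Exactly $2^{1+|A|-|V|+k(A)}$ choices of $\tau^*$ have all their disagreements in $A$, and each allowed $\sigma$ has probability $2^{-k(A)}$. So the law of $(\tau,\sigma,A)$ is proportional to
$$\prod_{e\in A}(1-x_e^2)\prod_{e\in D(\tau)}x_e\prod_{e\notin A\cup D(\tau)}x_e^2,$$
subject to $A$ being disjoint from $D(\tau)\cup D(\sigma)$. Summing over $A$ leaves
$$\prod_{e\in D(\tau)}x_e\prod_{e\in D(\sigma)\setminus D(\tau)}x_e^2=\prod_{e\in D(\sigma)}x_e\prod_{e\in D(\sigma\tau)}x_e.$$
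Hence $\sigma$ and $\sigma\tau$ are independent exact Ising samples. All the steps after drawing the matching take linear time. $\square$

## 7. Caveats and Comments

The numbers that arise in exact Gaussian elimination can be long. Their length affects the preprocessing, but not the cost per sample.

**Proposition 12** *Suppose the inputs to Theorem 1, Theorem 2 or Corollary 11 are rationals with $n^{O(1)}$ bits. After expected polynomial-time preprocessing, each exact sample takes $O(n)$ expected operations on words of $O(\log n)$ bits, given a source of uniformly random words.*

Proof: The entries of $g$ are ratios of determinants. The entries of all the matrices $P$ and $M$ are hitting probabilities of the initial chain. Hence these numbers, and the subtotals and alias thresholds derived from them, have $n^{O(1)}$ bits. Store each one exactly, and also in floating point with a mantissa of $c\log_2n$ bits. The exponents need $O(\log n)$ bits.

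Apart from drawing uniform integers, the sampler only makes choices among $O(n)$ alternatives. Their weights are nonnegative, and each is a stored number or a product of two. A choice is made by comparing a uniform number in $[0,1]$ with the normalized partial sums.

No subtraction occurs, so floating point gives these sums to within $n^{-c+O(1)}$. The first $c\log_2n$ random bits therefore settle the choice, except with probability $n^{-c+O(1)}$. In that event we use the exact values and further random bits, which takes expected polynomial time. For a large constant $c$, this adds $O(1)$ to the expected cost of the choice. $\square$

The bound $O(n)$ is an average over the tables as well as the samples. By Markov's inequality, with probability at least $1-\delta$ the tables give an expected cost of $O(n/\delta)$ per sample. Unlucky tables affect only the running time.

The running time may be correlated with the output. The warnings in [25, section 8] about interrupting runs therefore apply here too.

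## Open Problems

The main question left open is whether the first random matching of an arbitrary planar bipartite graph can be generated in nearly linear time. The lower bound of [6] concerns exact counting, and does not rule this out.

Our reduction needs the graph to be both planar and bipartite. Is linear time per sample possible for nonbipartite planar graphs, which would cover planar spin glasses, or for graphs on the torus?

Finally, one often wants only one branch of a random tree. After polynomial preprocessing, can a loop-erased random walk of an arbitrary chain be generated in time nearly proportional to its expected length?
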